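\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\kl}{\operatorname{kl}}

\title{Probabilistic Safety Verification for Multi-Agent Systems with
Triple-Logarithmic Dependence on the Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scenario program of Wang, Papachristodoulou and Margellos for verifying control barrier function (CBF) constraints in a network of $N$ agents. Their lower and upper bounds on the violation probability can stay a factor $N$ apart however many scenarios are drawn. For $R$ independent and identically distributed scenarios and $E$ constraints whose residuals have no atom at a positive level, we give an interval with confidence $1-\beta$ and width
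\[
O\Big(\frac{\sqrt{s^*\,(\ln(2/\beta)+\ln\ln\ln(25E))}+\ln(2/\beta)}{R}\Big),
\]
where $s^*$ counts the scenarios that are critical for some constraint. The agents can compute it in finitely many communication rounds. We then show that the triple logarithm is necessary. For fixed $\beta<1/2$, $E\to\infty$ and $R\ge\log_2E$, the coefficient of $\sqrt{s^*}/R$ in our width is within a factor $(1-\beta)/(1-2\beta)+o(1)$ of the best that any distribution-free certificate can guarantee, even on star networks of single integrators.
\end{abstract}

\noindent\textbf{Keywords:} Safety Verification, Multi-Agent Systems, Scenario Approach, Control Barrier Functions, Noise Sensitivity

\section{Introduction}

A network of agents is safe when its state respects constraints that couple several agents, such as minimum distances between vehicles. Control barrier functions turn each constraint into an inequality on the control inputs \cite{ames}. A controller that runs under limited time and communication may violate these inequalities at some states, so one needs to know how often this happens.

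Wang, Papachristodoulou and Margellos \cite{wpm} answer this question by sampling. They fit a tolerance for every CBF inequality to a set of sampled states, and bound from both sides the probability that a new state exceeds some tolerance. The upper bound allows a controller to be accepted, and the lower bound allows it to be rejected. Both deteriorate as the network grows. This paper determines how much deterioration is unavoidable.

\subsection{Related Work}

The scenario approach \cite{calafiorecampi} certifies a decision with the data that produced it. In its a posteriori form \cite{waitjudge,riskcomplexity,compression}, the violation probability is placed in an interval around $k/R$, where $R$ is the sample size and $k$ is an observed complexity. At fixed confidence the margins are of order $\sqrt{k\ln k}/R$ \cite[Proposition 8]{compression}.

Upper bounds have recently been studied in depth. Garatti and Campi \cite{lln} obtain a margin $O(1/\sqrt R)$ uniformly in $k$. Paccagnan and Tirlea \cite{tight} prove that the upper bound of \cite{compression} is tight over all preferent compressions. Calafiore \cite{calafiore} shows that, over all ordered decision rules, the worst-case failure probability of a nondecreasing upper bound is a boundary crossing probability for uniform order statistics. By the law of the iterated logarithm, no margin $C\sqrt{k+1}/R$ with constant $C$ is then valid for that class and all $R$. To reach this rate one must use more about the problem at hand.

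For multi-agent problems, \cite{mfgp} adds up one certificate per agent. The main theorem of \cite{wpm}, which is the closest result to ours, takes the same route and adds a lower bound that is divided by $N$. Garatti et al.\ \cite{multicriteria} treat the risks of many criteria collectively, with an independent data set for each criterion. In \cite{wpm} and here, all agents share their scenarios. One can then apply \cite{riskcomplexity,compression} to the whole network at once. Under the hypotheses of those papers this removes the factor $N$, but it leaves the factor $\sqrt{\ln k}$.

Our proofs borrow several ideas. The identity that relates different sample sizes is due to Campi and Garatti \cite{waitjudge,riskcomplexity}; see \cite{lastmolchanov} for Poisson counterparts. Mixtures of likelihood ratios are a classical tool of sequential analysis \cite{robbins,siegmund}, where iterated-logarithm impossibility results go back to Farrell \cite{farrell}. We also use Kane's bound on the sensitivity of an intersection of halfspaces \cite{kane} and the blocking argument of Peres \cite{peres}.

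\subsection{Contributions}

Our results concern the verification program of \cite{wpm}, with independent and identically distributed scenarios and residuals that have no atom at a positive level.
\begin{enumerate}
\item We give an explicit two-sided certificate (Theorem \ref{th:main}). Its upper endpoint is the Chernoff bound for a fixed event, with no correction for the network or for the reuse of data. Its lower endpoint depends on the network only through a term of order $\ln\ln\ln E$ added to $\ln(1/\beta)$. For fixed $E$ and $\beta$ the width is $O(\sqrt{s^*+1}/R)$, uniformly in $R$.
\item We show that the tail bound behind the lower endpoint is attained up to a universal constant when $E$ is large, $R\ge\log_2E$, and the deviation lies in a stated range (Theorem \ref{th:converse}(a)).
\item We show that, for $\beta<1/2$ and the same $E$ and $R$, no distribution-free certificate avoids the triple logarithm, even if it uses the full model and all the data (Theorem \ref{th:converse}(b)).
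\end{enumerate}

\subsection{Organization}

Section \ref{sec:prelim} recalls the verification program. Section \ref{sec:verification} presents the certificate and its distributed computation, and Section \ref{sec:limits} gives the converse. Section \ref{sec:example} contains a numerical example and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $a_+=\max\{a,0\}$ and $[n]=\{1,\ldots,n\}$. Euler's number is $\ee$, while $e$ indexes constraints. For lists $X,Y$ and a set $D$, $X\cup Y$ is the concatenation and $\#(X\cap D)$ is the number of entries of $X$ in $D$. The binary relative entropy is $\kl(p\|v)=p\ln\frac pv+(1-p)\ln\frac{1-p}{1-v}$.

\subsection{Control Barrier Functions}

Agent $i\in[N]$ has dynamics $\dot x_i=f_i(x_i)+g_i(x_i)u_i$, and $\bx$ is the joint state. The communication graph is connected. It contains $E\ge1$ connected sub-networks, with agent sets $\mathcal V_e$ and CBFs $b_e$. Given extended class-$\mathcal K$ functions $\alpha_{ie}$ and a controller $\boldsymbol u(\bx)$, the \emph{residual} of constraint $e$ is
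\begin{equation}\label{eq:residual}
q_e(\bx)=-\sum_{i\in\mathcal V_e}\Big(\frac{\partial b_e}{\partial x_i}\big(f_i(x_i)+g_i(x_i)u_i(\bx)\big)+\alpha_{ie}(b_e)\Big).
\end{equation}
The $e$th CBF inequality holds at $\bx$ when $q_e(\bx)\le0$. Let $\mathcal H$ be the part of the state domain on which all $b_e$ are nonnegative. We only need the $q_e$ to be Borel functions on $\mathcal H$.

\subsection{Scenario Optimization}

Scenarios $\bx^{(1)},\ldots,\bx^{(R)}$ are drawn independently from a distribution $\PP$ on $\mathcal H$. For fixed penalties $H_i>0$, the verification program of \cite{wpm} is
\begin{equation}\label{eq:program}
\begin{split}
\min_{\bz\ge0,\;\boldsymbol\zeta\ge0}\quad&\sum_{e=1}^E\sum_{i\in\mathcal V_e}\Big(z_{ie}^2+H_i\sum_{r=1}^R\zeta_{ie}^{(r)}\Big)\\
\text{s.t.}\quad&q_e(\bx^{(r)})\le\sum_{i\in\mathcal V_e}\big(z_{ie}+\zeta_{ie}^{(r)}\big),\qquad e\in[E],\ r\in[R].
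\end{split}
\end{equation}

\begin{defn}[violation probability]
The \emph{tolerance} of constraint $e$ at the optimizer $\bz^*$ is $w_e=\sum_{i\in\mathcal V_e}z^*_{ie}$. The violation probability is
$V(\bz^*)=\PP\{\bx\in\mathcal H: q_e(\bx)>w_e\text{ for some }e\}$.
\end{defn}

Let $s_i^*$ be the number of scenarios with $q_e(\bx^{(r)})\ge w_e$ for some $e$ such that $i\in\mathcal V_e$. The main theorem of \cite{wpm} states that, with confidence $1-\sum_i\beta_i$,
\begin{equation}\label{eq:old}
\frac1N\sum_{i=1}^N\underline\epsilon_i(s_i^*)\le V(\bz^*)\le\min\Big\{1,\sum_{i=1}^N\overline\epsilon_i(s_i^*)\Big\},
\end{equation}
where $\underline\epsilon_i(k)\le k/R\le\overline\epsilon_i(k)$ are the bounds of \cite{riskcomplexity} at level $\beta_i$. For every $R$, the upper endpoint in \eqref{eq:old} is therefore either $1$ or at least $N$ times the lower one.

\begin{assum}\label{ass:atoms}
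$\PP\{q_e(\bx)=a\}=0$ for every $e\in[E]$ and every $a>0$.
\end{assum}

\begin{rem}
This condition is not listed in \cite{wpm}, but some such condition is needed there too. If $E=1$ and $q_1$ is a small positive constant, then $V(\bz^*)=0$ while every scenario is counted, so \eqref{eq:old} fails for large $R$. Assumption \ref{ass:atoms} is weaker than the non-accumulation condition used for relaxed programs in \cite{riskcomplexity}, since it allows an atom at zero. Such an atom occurs when a safety filter meets a CBF inequality with equality on a set of positive probability.
\end{rem}

\section{Distributed Safety Verification}\label{sec:verification}

\subsection{Critical Scenarios}

For a finite list $X$ of scenarios, let $w_e(X)$ be the tolerances obtained from \eqref{eq:program}, and put
\[
c_e=\tfrac12|\mathcal V_e|\min_{i\in\mathcal V_e}H_i,\qquad
A(X)=\{\bx\in\mathcal H:\ q_e(\bx)>0\text{ and }q_e(\bx)\ge w_e(X)\text{ for some }e\}.
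\]

\begin{defn}[critical scenario]
An entry of $X$ is \emph{critical} if it lies in $A(X)$. The number of critical entries of $(\bx^{(1)},\ldots,\bx^{(R)})$ is denoted by $s^*$.
\end{defn}

A scenario is thus counted once, however many agents it concerns.

\begin{lem}\label{lem:structure}
The optimizer $\bz^*$ is unique, and $z_{ie}^*=w_e/|\mathcal V_e|$. Moreover:
\begin{itemize}
\item[(a)] For $a>0$, we have $w_e(X)\ge a$ if and only if $\#(X\cap\{q_e\ge a\})\ge a/c_e$.
\item[(b)] If a list $Y$ has no entry in $A(X)$, or no entry in $A(X\cup Y)$, then $w_e(X\cup Y)=w_e(X)$ for all $e$.
\end{itemize}
\end{lem}

\begin{proof}
The program separates over $e$. Given $w=\sum_iz_{ie}$, the quadratic term is minimized only by the equal split, and the cheapest relaxation costs $\min_{i\in\mathcal V_e}H_i\sum_{\bx\in X}(q_e(\bx)-w)_+$. Hence $w_e(X)$ minimizes the strictly convex function
\[
F_X(w)=\tfrac12w^2+c_e\sum_{\bx\in X}(q_e(\bx)-w)_+,\qquad w\ge0.
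\]
The minimizer is at least $a>0$ exactly when the left derivative $a-c_e\#(X\cap\{q_e\ge a\})$ is nonpositive. This gives (a). In either case of (b), $F_X$ and $F_{X\cup Y}$ agree on a neighbourhood in $[0,\infty)$ of the minimizer of one of them. By convexity, that point also minimizes the other.
\end{proof}

By (a), adding scenarios never increases the violation probability. Also, if $q_{e,1}\ge\cdots\ge q_{e,R}$ are the sorted residuals of constraint $e$, then
\begin{equation}\label{eq:closed}
w_e=\Big(\max_{j\in[R]}\min\{q_{e,j},\,c_ej\}\Big)_+.
\end{equation}
Algorithm \ref{al:count} therefore gives every agent the exact value of $s^*$.

\begin{algorithm}[h]
\caption{Distributed Counting of Critical Scenarios for agent $i$}\label{al:count}
\begin{algorithmic}[1]
\STATE For each $e$ with $i\in\mathcal V_e$, \textbf{compute} $q_e(\bx^{(r)})$, $r\in[R]$, by summing the terms of \eqref{eq:residual} along a spanning tree of sub-network $e$.
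\STATE \textbf{Compute} $w_e$ for these $e$ from \eqref{eq:closed}.
\STATE \textbf{Mark} $r$ if $q_e(\bx^{(r)})>0$ and $q_e(\bx^{(r)})\ge w_e$ for one of these $e$.
\STATE For $N-1$ rounds, \textbf{send} the marks to all neighbours and add the marks received.
\STATE \textbf{Output} the number $s^*$ of marked indices.
\end{algorithmic}
\end{algorithm}

\subsection{Probabilistic Safety Certificate}

For $\ell>0$ and $0\le k<R$, let $\overline\epsilon_\ell(k)$ be the unique $v\in(k/R,1)$ with $R\kl(k/R\|v)=\ell$, and let $\overline\epsilon_\ell(R)=1$. For $h\ge1$, define
\begin{equation}\label{eq:lowerdef}
\underline\epsilon_h(k)=\frac1R\Big((\sqrt k-h)_+^2-1\Big)_+,\qquad
\Phi_E(h)=3h\,\ee^{-2h^2}\big(7+2\ln h+\ln\ln(25E)\big).
\end{equation}

\begin{thm}\label{th:main}
Consider program \eqref{eq:program} under Assumption \ref{ass:atoms}. For all $R\ge1$, $\ell>0$ and $h\ge1$,
\begin{itemize}
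\item[(a)] $\PP^R\{V(\bz^*)>\overline\epsilon_\ell(s^*)\}\le\ee^{-\ell}$;
\item[(b)] $\PP^R\big\{\sqrt{s^*}>\sqrt{RV(\bz^*)+1}+h\big\}\le\Phi_E(h)$.
\end{itemize}
In particular, if $\beta\in(0,1)$, $\ell=\ln(2/\beta)$ and $\Phi_E(h)\le\beta/2$, then
\begin{equation}\label{eq:certificate}
\PP^R\big\{\underline\epsilon_h(s^*)\le V(\bz^*)\le\overline\epsilon_\ell(s^*)\big\}\ge1-\beta.
\end{equation}
\end{thm}

\begin{proof}
The proof is given in Appendices \ref{app:upper} to \ref{app:lower}.
\end{proof}

Since $\kl(p\|v)\ge(v-p)^2/(2v)$ for $v\ge p$, and $h\ge1$, the endpoints satisfy
\begin{equation}\label{eq:width}
\underline\epsilon_h(k)\ge\frac{k-2h\sqrt k}{R},\qquad
\overline\epsilon_\ell(k)\le\frac{k+\sqrt{2\ell k}+2\ell}{R}.
\end{equation}
The function $\Phi_E$ decreases on $[1,\infty)$ from a value above one to zero. The root of $\Phi_E(h)=\beta/2$ obeys
\begin{equation}\label{eq:h}
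2h^2=\ln(2/\beta)+\ln\ln\ln(25E)+O(\ln(2h)).
\end{equation}
Equations \eqref{eq:width} and \eqref{eq:h} give the width stated in the abstract. In contrast with \eqref{eq:old}, the ratio of the endpoints tends to one as $s^*/h^2\to\infty$. With pairwise constraints, one per pair of agents, $E\le N^2$ and the network enters only through $\ln\ln\ln N$.

\begin{rem}
The triple logarithm arises as follows. A deviation of $s^*$ from $t=RV(\bz^*)$ is detected by changing the sample size by about $R/\sqrt t$, so each dyadic range of $t$ calls for its own test. For the upper endpoint, monotonicity lets all these tests share one error budget. For the lower endpoint, there is a deterministic number $K$ such that $t$ is rarely much below $K$, while above $(K+\ln E)\ln E$ the extra scenarios have little effect on the law of $t$. Only about $\ln\ln E$ dyadic ranges lie in between, and the logarithm of their number appears in \eqref{eq:h}.
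\end{rem}

\section{Limits of Safety Verification}\label{sec:limits}

A \emph{star system} consists of $N=E+1$ scalar integrators with unconstrained inputs, one linear CBF between the hub and each leaf, a Lipschitz controller, and penalties $H_i=1$. A distribution is \emph{admissible} if it has a density and satisfies Assumption \ref{ass:atoms}. A \emph{certificate} is a measurable map from the $R$ scenarios to a closed interval $I$, whose length is $|I|$. It may depend on the dynamics, the CBFs and the controller, but not on $\PP$.

\begin{thm}\label{th:converse}
There are universal constants $c>0$ and $E_0$ such that the following hold for all $E\ge E_0$ and $R\ge\log_2E$.
\begin{itemize}
\item[(a)] For every $h\ge1$ with $h^2\le\frac18\ln\ln E$, there are a star system and an admissible distribution such that
\[
\PP^R\big\{\sqrt{s^*}>\sqrt{RV(\bz^*)+1}+h\big\}\ge c\min\big\{1,\;h\,\ee^{-2h^2}\ln\ln E\big\}.
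\]
\item[(b)] There is a star system with the following property. Let $\kappa\in(0,1)$, and let a certificate satisfy
\begin{equation}\label{eq:short}
|I|\le\kappa\,\frac{\sqrt{2s^*\ln\ln\ln E}}{R}\qquad\text{whenever }s^*\ge\ln\ln E.
\end{equation}
Then, for some admissible distribution,
\[
\PP^R\{V(\bz^*)\notin I\}\ge\frac{1-\kappa}{2-\kappa}-o(1).
\]
The term $o(1)$ depends only on $\kappa$ and $E$, and tends to zero as $E\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
The proof is given in Appendices \ref{app:star} and \ref{app:converse}.
\end{proof}

In the range of part (a), $\Phi_E(h)=O(h\ee^{-2h^2}\ln\ln E)$, so the worst-case probability in Theorem \ref{th:main}(b) is determined up to a universal factor. For part (b), fix $\beta<1/2$ and let $E\to\infty$. By \eqref{eq:width} and \eqref{eq:h}, the interval \eqref{eq:certificate} satisfies \eqref{eq:short} with $\kappa=1+o(1)$. No certificate with confidence $1-\beta$ satisfies it with a fixed $\kappa<(1-2\beta)/(1-\beta)$.

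The controllers in Theorem \ref{th:converse} are designed for the purpose. The verification theorem of \cite{wpm} covers them, as it allows any locally Lipschitz controller. We do not claim that they arise from the truncated control algorithm of that paper.

\section{Numerical Example}\label{sec:example}

Take $R=2000$ and $\beta=0.1$, the values used in \cite{wpm}. Direct evaluation gives $\Phi_E(1.9)<0.05$ for every $E\le10^{12}$. If $s^*=130$, Theorem \ref{th:main} certifies $V(\bz^*)\in[0.044,\,0.080]$ for all these networks. Suppose that the constraints are pairwise, that each critical scenario is counted by exactly two agents, and that no other scenario is counted. Then the interval \eqref{eq:old} contains $[0.13/N,\,0.13]$, which is $[0.0013,\,0.13]$ for one hundred agents.

The constants in $\Phi_E$ are not optimized, and $\underline\epsilon_h$ ignores the variance reduction that occurs when $V(\bz^*)$ is not small. For moderate $s^*$, or large $s^*/R$, the lower endpoint obtained by applying \cite{riskcomplexity} to the whole network can be the better one. The gain over that bound is in the rate as $s^*$ grows.

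\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{ass:atoms}, the violation probability of program \eqref{eq:program} can be certified almost as accurately as the probability of a fixed event. At a fixed confidence above one half, a network with $E$ constraints costs a factor of order $\sqrt{\ln\ln\ln E}$ in the width, and this factor is necessary when $R\ge\log_2E$. The best constant in \eqref{eq:short} lies between $(1-2\beta)/(1-\beta)$ and $1$, and its exact value remains open. As in \cite{wpm}, the certificate concerns the CBF inequalities at a random state and makes no claim about whole trajectories.

\appendix
\section{Appendix}

Let $s_m$ and $V_m$ be the number of critical scenarios and the violation probability for the first $m$ terms of an infinite independent sequence with law $\PP$. Then $V_m$ is nonincreasing in $m$. We write $s=s_R=s^*$ and $V=V_R=V(\bz^*)$, and use $\Pr$ and $\EE$ for probability and expectation over all random quantities involved.

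\subsection{The Upper Endpoint}\label{app:upper}

Define
\[
\Lambda_m(k,v)=\frac{\binom mk}{\binom Rk}(1-v)^{m-R}\quad\text{if }k\le\min\{m,R\}\text{ and }v<1,
\]
and $\Lambda_m(k,v)=0$ otherwise. The next lemma follows the argument of \cite{waitjudge,riskcomplexity}.

\begin{lem}\label{lem:change}
For every $m\ge0$ and every Borel function $\phi\ge0$, we have $\EE[\Lambda_m(s,V)\phi(V)]\le\EE\phi(V_m)$. Also, $\Pr\{s<R,\,V=1\}=0$.
\end{lem}

\begin{proof}
Split $m$ scenarios into a list $X$ with $k$ prescribed indices and the list $Y$ of the others. By Lemma \ref{lem:structure}(b), the critical scenarios are exactly those of $X$ if and only if all entries of $X$, and no entries of $Y$, lie in $A(X)$. In that case the tolerances are $w_e(X)$. By Assumption \ref{ass:atoms}, $\PP(A(X))$ equals the violation probability for $X$. Hence
\[
\Pr\{s_m=k,\,V_m\in dv\}=\binom mk(1-v)^{m-k}\Pr\{s_k=k,\,V_k\in dv\}.
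\]
The case $m=R$ gives the second claim. Comparing the sizes $m$ and $R$ gives $\EE[\Lambda_m(s,V)\phi(V)]=\EE[\phi(V_m)\mathbf 1\{s_m\le R,\,V_m<1\}]$, and so the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Put $v_k=\overline\epsilon_\ell(k)$, which increases in $k$. For $k<R$ put $m_k=\lfloor k/v_k\rfloor$, so that $k\le m_k<R$.

We first show that $m_k$ is nondecreasing. Let $k+1<R$ and $\rho=k/(Rv_k)<1$. The map $v\mapsto\kl(\rho v\|v)$ is convex, nonnegative and zero at $v=0$, hence nondecreasing. Thus $R\kl(\rho v_{k+1}\|v_{k+1})\ge\ell$. Since $\kl(\cdot\|v_{k+1})$ strictly decreases on $[0,v_{k+1}]$, we get $\rho v_{k+1}\le(k+1)/R$, that is, $k/v_k\le(k+1)/v_{k+1}$.

Suppose that $V>v_s$. Then $V\in(v_k,v_{k+1}]$ for some $k$ with $s\le k<R$, and almost surely $V<1$. For this $k$,
\[
\ln\Lambda_{m_k}(s,V)=\sum_{j=m_k+1}^R\ln\frac{1-s/j}{1-V}
\ge\sum_{j=m_k+1}^R\ln\frac{1-k/j}{1-v_k}
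\ge\int_{k/v_k}^R\ln\frac{1-k/y}{1-v_k}\,dy=\ell .
\]
Here the integrand is nonnegative and nondecreasing, and it is the derivative of $y\kl(k/y\|v_k)$. Lemma \ref{lem:change} gives
\[
\Pr\{V>v_s\}\le\ee^{-\ell}\sum_{k=0}^{R-1}\Pr\{v_k<V_{m_k}\le v_{k+1}\}.
\]
The events in this sum are disjoint: if the $k$th occurs and $k'>k$, then $V_{m_{k'}}\le V_{m_k}\le v_{k+1}\le v_{k'}$. So the sum is at most one.
\end{proof}

\subsection{The Effect of One More Scenario}\label{app:sensitivity}

Put $\lambda=\ln(E+1)$. The following bound is due to Kane \cite{kane}. We repeat his argument to fix the constant.

\begin{lem}\label{lem:kane}
Let $B\subseteq\{-1,1\}^n$ be an intersection of at most $E$ halfspaces. Let $\sigma$ be uniform on the cube, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Then $\sum_{i=1}^n\Pr\{\sigma\in B,\,\sigma^i\notin B\}\le\sqrt{2n\lambda}$.
\end{lem}

\begin{proof}
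Let $B_e$ be the intersection of the first $e$ halfspaces, with $B_0$ the whole cube, and let $C_e=B_{e-1}\setminus B_e$. Choose $\varepsilon_e\in\{-1,1\}^n$ so that changing a coordinate $i$ to the value $\varepsilon_{e,i}$ never moves a point into the $e$th halfspace. Write $[P,Q]$ for the number of edges of the cube between disjoint sets $P$ and $Q$. Then
\[
[B_e,B_e^c]-[B_{e-1},B_{e-1}^c]=[C_e,B_e]-[C_e,B_{e-1}^c]\le\sum_{\sigma\in C_e}\sum_{i=1}^n\varepsilon_{e,i}\sigma_i .
\]
Indeed, in the double sum the edges inside $C_e$ cancel, each edge to $B_e$ contributes $1$, and each edge to $B_{e-1}^c$ contributes at least $-1$. The sets $C_e$ are disjoint, so $2^{-n}[B,B^c]\le\EE\max\{0,\max_e\langle\varepsilon_e,\sigma\rangle\}$. For any $\theta>0$, this is at most $\theta^{-1}\ln((E+1)\ee^{n\theta^2/2})$ by Jensen's inequality. Take $\theta=\sqrt{2\lambda/n}$.
\end{proof}

The next two lemmas involve the deterministic quantities
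\begin{equation}\label{eq:K}
K=\max_{e\in[E]}\ \sup_{a>0}\ \min\{R\,\PP\{q_e\ge a\},\ a/c_e\}\in[0,R],\qquad
\Gamma=\frac{16\sqrt{(K+\lambda)\lambda}}{R}.
\end{equation}

\begin{lem}\label{lem:sensitivity}
If $24(K+\lambda)\le R$, then $\EE\ee^{-\eta V_{m+1}}-\EE\ee^{-\eta V_m}\le\Gamma$ for all $m\ge R$ and $\eta\ge0$.
\end{lem}

\begin{proof}
Draw a Poisson number, with mean $\eta$, of independent test states from $\PP$. Say that a list $X$ \emph{passes} if $q_e(\bx)\le w_e(X)$ for all $e$ and all test states $\bx$. A list of $m$ scenarios passes with probability $\EE\ee^{-\eta V_m}$. It thus suffices to bound the increment of the passing probability for fixed test states.

Let $a_e$ be the largest value of $q_e$ at a test state. Constraints for which no test state has $q_e>0$ impose nothing, and we drop them. For the others put $D_e=\{q_e\ge a_e\}$, $p_e=\PP(D_e)$ and $n_e=a_e/c_e$. By Lemma \ref{lem:structure}(a), $X$ passes if and only if
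\begin{equation}\label{eq:pass}
\#(X\cap D_e)\ge n_e\quad\text{for all }e.
\end{equation}
By \eqref{eq:K}, $\min\{Rp_e,n_e\}\le K$.

Let $X$ consist of $m$ scenarios. If $X$ fails, let $e(X)$ be the first index at which \eqref{eq:pass} fails, and let $\pi(X)$ be the probability that one more scenario makes the list pass. Then $\pi(X)\le p_{e(X)}$. If $X$ passes, put $\pi(X)=0$. Passing is preserved when scenarios are added, so the increment equals $\EE\pi(X)$. Put $p=4(K+\lambda)/R\le1/6$. We split the expectation into two parts.

\emph{Lists with $p_{e(X)}>p$.} If $p_e>p$, then $n_e\le K$, so constraint $e$ fails with probability at most $2^K(1-p_e/2)^m\le\ee^{K-Rp_e/2}$. These lists contribute at most
\[
\sum_{e:\,p_e>p}p_e\ee^{-Rp_e/4}\,\ee^{K-Rp/4}\le E\cdot\frac{4}{\ee R}\cdot\ee^{-\lambda}\le\frac4{\ee R}.
\]

\emph{Lists with $p_{e(X)}\le p$.} Let $\nu=\lceil1/(6p)\rceil$, and draw two further independent lists $Y,Y'$ of $\nu$ scenarios. Given such an $X$, the list $X\cup Y$ passes with probability at least $\nu\pi(X)(1-p)^{\nu-1}$. The list $X\cup Y'$ fails whenever $Y'$ avoids $D_{e(X)}$, which has probability at least $(1-p)^\nu$. Since $(1-p)^{2\nu-1}\ge1-(2\nu-1)p\ge1/2$, these lists contribute at most $2\varrho/\nu$, where
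\[
\varrho=\Pr\{X\cup Y\text{ passes and }X\cup Y'\text{ fails}\}.
\]

To bound $\varrho$ we use blocks, as in \cite{peres}. Let $n=\lfloor m/\nu\rfloor+1>m/\nu$. Draw independent lists $Y_i^{1},Y_i^{-1}$, $i\in[n]$, of $\nu$ scenarios each, and a list $Y_0$ of $m-(n-1)\nu$ scenarios. For $\sigma\in\{-1,1\}^n$ put $X_\sigma=Y_0\cup Y_1^{\sigma_1}\cup\cdots\cup Y_n^{\sigma_n}$. For every $\sigma$ and $i$, the pair $(X_\sigma,X_{\sigma^i})$ has the law of $(X\cup Y,X\cup Y')$, up to the order of the entries. Given the lists, each count $\#(X_\sigma\cap D_e)$ is affine in $\sigma$. By \eqref{eq:pass}, the set of $\sigma$ for which $X_\sigma$ passes is an intersection of at most $E$ halfspaces. Lemma \ref{lem:kane} gives $n\varrho\le\sqrt{2n\lambda}$, and so
\[
\frac{2\varrho}{\nu}\le2\sqrt{\frac{2\lambda}{m\nu}}\le2\sqrt{\frac{12p\lambda}{R}}=\frac{8\sqrt3\,\sqrt{(K+\lambda)\lambda}}{R}.
\]
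The two parts sum to at most $\Gamma$, because $\lambda\ge\ln2$ and $8\sqrt3+4/(\ee\ln2)<16$.
\end{proof}

\begin{lem}\label{lem:floor}
Let $h\ge1$ and $t_0=\max\{1,K/(5h^2)\}$. Then $\Pr\{RV+1<t_0\}\le\ee^{-3h^2}$.
\end{lem}

\begin{proof}
The event is empty if $t_0=1$, so let $K=5h^2t_0>5h^2$. Let $e$ attain the maximum in \eqref{eq:K}. The function $a\mapsto R\,\PP\{q_e\ge a\}$ is continuous on $(0,\infty)$ by Assumption \ref{ass:atoms}. It exceeds $t_0$ somewhere and tends to zero, so it equals $t_0$ at some $a_0>0$. Levels $a\ge a_0$ contribute at most $t_0<K$ to the supremum in \eqref{eq:K}. Hence $a_0/c_e\ge K$.

If $RV<t_0$, then $w_e\ge a_0$. By Lemma \ref{lem:structure}(a), at least $K$ scenarios then lie in $\{q_e\ge a_0\}$. This count is binomial with mean $t_0$. By the Chernoff bound, the probability is at most $(\ee t_0/K)^K\le(\ee/5)^{5h^2}\le\ee^{-3h^2}$.
\end{proof}

\subsection{The Lower Endpoint}\label{app:lower}

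\begin{proof}[Proof of Theorem \ref{th:main}(b)]
The event requires $s>4$, so assume $R\ge5$. With $t_0$ from Lemma \ref{lem:floor}, define for integers $d\ge0$
\[
y_d(v)=\frac{d\sqrt{Rv+1}}{2R+1},\qquad\phi_d(v)=\ee^{-y_d(v)^2/h^2},
\]
and put
\[
d_2=\Big\lceil\frac{(h+\frac12)(2R+1)}{\sqrt{t_0}}\Big\rceil,\qquad
M=\sum_{d=1}^{d_2}\Lambda_{R+d}(s,V)\big(\phi_{d-1}(V)-\phi_d(V)\big)\ge0.
\]
We show that $M$ is large when the lower bound fails and that its mean is small.

\emph{Step 1: a lower bound on $M$.} Write $t=RV+1$ and $y_d=y_d(V)$. Suppose that $\sqrt s>\sqrt t+h$ and $t\ge t_0$. Then $V<1$. Let $\gamma=d/(2R+1)$. By convexity, $\sum_{j=R+1}^{R+d}1/j\ge2\gamma/(1+\gamma)$, and clearly $dV\le2\gamma t$. Using $\ln x\ge1-1/x$,
\begin{align*}
(1-V)\ln\Lambda_{R+d}(s,V)&=(1-V)\sum_{j=R+1}^{R+d}\ln\frac{1-V}{1-s/j}\ \ge\sum_{j=R+1}^{R+d}\Big(\frac sj-V\Big)\\
&\ge2\gamma\Big(\frac{(\sqrt t+h)^2}{1+\gamma}-t\Big)=2h^2-\frac{2(h-y_d)^2}{1+\gamma}.
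\end{align*}
If $|y_d-h|\le5/8$, the last expression is at least $2h^2-25/32>0$, and so is $\ln\Lambda_{R+d}(s,V)$.

The points $y_d$ start at zero and have spacing at most $(\sqrt R-1)/(2R)\le1/8$, and $y_{d_2}\ge h+\frac12$. The intervals $(y_{d-1},y_d]$, $d\le d_2$, that meet $(h-\frac12,h+\frac12]$ therefore cover it and satisfy $|y_d-h|\le5/8$. Summing over them,
\begin{equation}\label{eq:Mlarge}
M\ge\ee^{2h^2-25/32}\Big(\ee^{-(1-\frac1{2h})^2}-\ee^{-(1+\frac1{2h})^2}\Big)
\ge\ee^{2h^2-25/32-5/4}\cdot2\sinh\frac1h\ge\frac{\ee^{2h^2}}{4h}.
\end{equation}

\emph{Step 2: the mean of $M$.} By Lemma \ref{lem:change}, $\EE M\le\sum_{d=1}^{d_2}\Delta_d$, where
\[
\Delta_d=\EE\big[\phi_{d-1}(V_{R+d})-\phi_d(V_{R+d})\big].
\]
Put $d_1=\min\{d_2,\lceil1/\Gamma\rceil\}$. Suppose first that $24(K+\lambda)\le R$. Each $\phi_d(v)$ has the form $C\ee^{-\eta v}$ with $0<C\le1$ and $\eta\ge0$, so Lemma \ref{lem:sensitivity} gives
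\[
\sum_{d=1}^{d_1}\Delta_d\le1+\sum_{d=1}^{d_1-1}\EE\big[\phi_d(V_{R+d+1})-\phi_d(V_{R+d})\big]\le1+(d_1-1)\Gamma\le2.
\]
If instead $24(K+\lambda)>R$, then $\Gamma\ge1/\sqrt R$ and $d_1\le2\sqrt R$. For $v\in[0,1]$ we have $\phi_{d-1}(v)-\phi_d(v)\le y_d(v)^2-y_{d-1}(v)^2\le(2d-1)/(4R)$. The same sum is then at most $d_1^2/(4R)\le1$.

For $d\ge2$ and any $a\ge0$,
\[
\ee^{-a(d-1)^2}-\ee^{-ad^2}=\int_{d-1}^d2a\xi^2\ee^{-a\xi^2}\,\frac{d\xi}{\xi}\le\frac2\ee\ln\frac d{d-1}.
\]
The terms with $d>d_1$ thus sum to at most $\frac2\ee\ln(d_2/d_1)\le\frac2\ee\ln\max\{1,d_2\Gamma\}$.

Since $t_0\le R$ and $R\ge5$, we have $d_2\le4hR/\sqrt{t_0}$. Since $K+\lambda\le h^2t_0(5+\lambda)$ and $\sqrt{(5+\lambda)\lambda}\le\lambda+\frac52\le\ln(25E)$, we have $\Gamma\le16h\sqrt{t_0}\ln(25E)/R$. The unknown scale $t_0$ cancels in the product, and $d_2\Gamma\le64h^2\ln(25E)$. Therefore
\begin{equation}\label{eq:Mmean}
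\EE M\le2+\frac2\ee\ln\big(64h^2\ln(25E)\big)\le5.1+\frac34\big(2\ln h+\ln\ln(25E)\big).
\end{equation}

\emph{Step 3: conclusion.} Lemma \ref{lem:floor}, \eqref{eq:Mlarge}, Markov's inequality and \eqref{eq:Mmean} give
\[
\Pr\{\sqrt s>\sqrt t+h\}\le\ee^{-3h^2}+4h\ee^{-2h^2}\EE M\le\Phi_E(h),
\]
because $\ee^{-1}+20.4<21$. Finally, $V<\underline\epsilon_h(s)$ implies $\sqrt s>\sqrt t+h$, so (a) and (b) yield \eqref{eq:certificate}.
\end{proof}

\subsection{Star Systems That Implement a Stopping Rule}\label{app:star}

Let $E$ be large, and put $T=\lfloor(\log_2E)^{1/3}\rfloor$ and $n=T^3$. Then $2^n\le E$ and $n\le R$. Call $\tau:2^{[n]}\to[n]$ a \emph{rule} if
\begin{equation}\label{eq:rule}
O\cap[\tau(O)]\subseteq W\quad\Longrightarrow\quad\tau(W)\le\tau(O).
\end{equation}
We build a star system from any rule.

The hub has state $x_0\in[0,2n+1]$, and leaf $e\in[E]$ has state $x_e\in[2n+1,2n+2]$. All agents obey $\dot x_i=u_i$. Take $b_e=x_e-x_0$ and $\alpha_{ie}(b)=b/2$, so that $\mathcal H$ is the whole box. For Lipschitz functions $\psi_e$, the controller $u_0=0$, $u_e=-b_e-\psi_e(x_0)$ has residuals $q_e=\psi_e(x_0)$.

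Let $C_j=[2j-2,2j-1]$ for $j\in[n+1]$, and call $C_1,\ldots,C_n$ the \emph{cells}. Assign one leaf to each $W\subseteq[n]$, with
\[
\psi_W(\xi)=
\begin{cases}
1/(1+\xi)&\text{if }\xi\in C_j\text{ and }j\in[\tau(W)]\setminus W,\\
0&\text{if }\xi\in C_j\text{ for any other }j\in[n+1],
\end{cases}
\]
interpolated linearly across the gaps. For the remaining leaves take $\psi_e=0$. Here $c_e=1$ and $0\le q_e\le1$, so \eqref{eq:closed} gives $w_e=\max_rq_e(\bx^{(r)})$.

For \emph{rates} $\rho\in[1,2]^n$, let the hub fall in cell $C_j$ with probability $\rho_j/(RT^2)$, and in $C_{n+1}$ otherwise. Let it be uniform within each of these intervals, and let the leaves be independent and uniform. This distribution is admissible. Call a sample \emph{simple} if no cell receives two scenarios.

\begin{lem}\label{lem:star}
For a simple sample with set of occupied cells $O\subseteq[n]$,
\[
s=|O\cap[\tau(O)]|,\qquad RV=T^{-2}\sum_{j\le\tau(O)}\rho_j\pi_j,
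\]
where the numbers $\pi_j\in[0,1]$ depend only on the sample, and $\pi_j=1$ for $j\notin O$.
\end{lem}

\begin{proof}
Membership of $A(X)$ depends only on the hub state $\xi$, and no point of $C_{n+1}$ belongs to it.

Let $\xi\in C_j$ with $\tau(O)<j\le n$, and suppose that $\psi_W(\xi)>0$. Then $\tau(W)>\tau(O)$. By \eqref{eq:rule}, some $i\in O\cap[\tau(O)]$ is not in $W$. The scenario in $C_i$ has a larger value of $\psi_W$ than $\xi$. This holds for every such $W$, so $\xi$ is not in $A(X)$.

Now let $\xi\in C_j$ with $j\le\tau(O)$, where either $j\notin O$ or $\xi$ is the scenario in $C_j$. Take $W=O\cap[j-1]$. As $W\subseteq O$, \eqref{eq:rule} gives $\tau(W)\ge\tau(O)\ge j$, so $\psi_W(\xi)>0$. The function $\psi_W$ vanishes at scenarios in earlier cells and is smaller at later ones. Hence $\xi$ is in $A(X)$. Both formulas follow, with $\pi_j$ the fraction of $C_j$ that lies in $A(X)$.
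\end{proof}

We compare the cell counts with the counts of a Poisson process $\Pi$ on $[0,T]$ that has rate $\rho_j$ on the slot $((j-1)/T^2,j/T^2]$. Given their totals, the two count vectors have the same multinomial law. The total variation distance between $\mathrm{Bin}(R,p)$ and $\mathrm{Poisson}(Rp)$ is at most $Rp^2$ \cite{lecam}, and here $p\le2T/R$. Consequently,
\begin{equation}\label{eq:poisson}
\begin{gathered}
\text{the count vectors are within total variation distance }4/T,\\
\text{and }\Pr\{\text{some slot contains two points of }\Pi\}\le\tfrac n2(2/T^2)^2=2/T.
\end{gathered}
\end{equation}

\subsection{The Converse Bounds}\label{app:converse}

Below, $E$ is large and $C,C',c'$ are positive universal constants.

\begin{proof}[Proof of Theorem \ref{th:converse}(a)]
Since $\ln\ln E\le3\ln(T+1)$, we have $\ee^{-2h^2}\ge(T+1)^{-3/4}$. Put $B(t)=(\sqrt{t+1}+h)^2$. Let $\tau(O)$ be the first $j$ with $|O\cap[j]|>B(j/T^2)$, or $n$ if there is none. This is a rule. Take all rates equal to one.

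Let $\Pi(t)$ be the number of points in $[0,t]$. Let $S$ be the first time of the form $j/T^2\le T$ with $\Pi(S)>B(S)$, or $\infty$ if there is none. Put
\[
G=\{S\le T,\ \Pi(S)\le B(S)+1\},
\]
and let $\QQ_\theta$ be the law of $\Pi$ with constant rate $1+\theta$. If a simple sample crosses the boundary, Lemma \ref{lem:star} gives $s>B(\tau(O)/T^2)\ge B(RV)$. By \eqref{eq:poisson}, the probability to be bounded is at least $\QQ_0(G)-6/T$.

Let $\delta=T^{-1/6}$ and $\theta\in[\delta^2,\delta]$. Under $\QQ_\theta$, the variable $\Pi(T)-T$ has mean at least $T^{2/3}$ and variance at most $2T$, while $B(T)-T=O(\sqrt{T\ln T})$. The overshoot at $S$ is at most one unless a slot contains two points. Chebyshev's inequality and \eqref{eq:poisson} give $\QQ_\theta(G)\ge1/2$.

Changing measure on each event $\{S=j/T^2\}$, we have
\[
\QQ_\theta(G)=\int_GZ_\theta\,d\QQ_0,\qquad Z_\theta=(1+\theta)^{\Pi(S)}\ee^{-\theta S}.
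\]
Put $y=\theta\sqrt{S+1}$ and $y^*=2h/(1-\delta)$. Note that $\ln(1+\theta)\le\theta-(1-\delta)\theta^2/2$ and $\delta h^2\to0$. On $G$ we obtain
\[
\ln Z_\theta\le\theta(h^2+2)+2hy-\frac{1-\delta}2y^2\le2h^2+2-\frac{(y-y^*)^2}4 .
\]
The first inequality shows that $Z_\theta\le\ee^3$ when $y\le1/h$. For larger $y$ we use the second, together with
\[
\int_{1/h}^\infty\ee^{-(y-y^*)^2/4}\,\frac{dy}y\le2\ee^{-h^2/4}\ln h+\frac{2\sqrt\pi}h\le\frac Ch,
\]
which follows by splitting the integral at $y=h$. Integrating over $\theta$ gives
\[
\frac{\ln T}{12}\le\int_{\delta^2}^{\delta}\QQ_\theta(G)\,\frac{d\theta}\theta\le C'\Big(\ln T+\frac{\ee^{2h^2}}h\Big)\QQ_0(G).
\]
Thus $\QQ_0(G)\ge c'\min\{1,h\ee^{-2h^2}\ln T\}$. This exceeds $12/T$ for large $E$, and $\ln T\sim\frac13\ln\ln E$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}(b)]
Let $L$ be the largest integer with $2L^{2L}\le T$. Then $2L\ln L\sim\ln T$, so $\ln L\sim\ln\ln\ln E$ and $L^2\ge\ln\ln E$. For $l\in[L]$ define the integers
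\[
t_l=L^{2l},\qquad\chi=\lfloor\sqrt{2\ln L}\rfloor-2,\qquad a_l=t_l+\chi\sqrt{t_l}.
\]
Starting from $C_1$, form $L$ consecutive blocks, the $l$th with $t_lT^2$ cells. They fit because $\sum_lt_l\le T$. Let $\tau(O)$ be the last cell of the first block $l$ that has at least $a_l$ occupied cells, or $n$ if there is none. This rule defines the star system.

\emph{A random choice of distribution.} Fix $\kappa'\in(\kappa,1)$. Put $\theta_l=\kappa'\chi/\sqrt{t_l}\le1$ and $t_l'=(1+\theta_l)t_l$, and write $P_t(k)=\ee^{-t}t^k/k!$. Draw independent $\omega_l\in\{0,1\}$ with
\begin{equation}\label{eq:prior}
\Pr\{\omega_l=1\}\,P_{t_l'}(a_l)=\Pr\{\omega_l=0\}\,P_{t_l}(a_l).
\end{equation}
Use the rate $1+\omega_l\theta_l$ on block $l$ and the rate one outside the blocks. It suffices to bound from below the probability, averaged over $\omega$, that the sample is simple and $V\notin I$.

Given the cell counts, the law of the sample does not depend on $\omega$. By \eqref{eq:poisson}, at a cost of $4/T$ we may generate it from Poisson counts. This is possible on simple configurations, whose total is at most $n\le R$. Let $\Pi_l$ be the count in block $l$, and let $J$ be the first $l$ with $\Pi_l\ge a_l$, or $\infty$ if there is none. The pairs $(\omega_l,\Pi_l)$ are independent. All $o(1)$ terms below are uniform in $l$.

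\emph{A likely event.} Let $G$ be the event that the sample is simple, $J\le L$, and $\Pi_l\le(1+L^{-1/2})t_l$ for all $l$. For $k\ge t$, Stirling's bound gives $P_t(k)\ge\ee^{-(k-t)^2/(2t)}/(\ee\sqrt k)$. Hence
\[
\Pr\{\Pi_l\ge a_l\}\ge\sqrt{t_l}\,P_{t_l}(a_l+\sqrt{t_l})\ge\tfrac14\ee^{-(\chi+1)^2/2}.
\]
As $L\ee^{-(\chi+1)^2/2}\to\infty$, we have $\Pr\{J\le L\}\to1$. By Chebyshev's inequality, the last condition in $G$ fails with probability at most $\sum_l8L/t_l\to0$. With \eqref{eq:poisson}, this gives $\Pr(G)\to1$.

\emph{The rate of the selected block.} Put
\[
r_l(t)=\sum_{k\ge a_l}\frac{P_t(k)}{P_t(a_l)}=\sum_{i\ge0}\prod_{j=1}^i\frac t{a_l+j}.
\]
Comparison with geometric series gives
\[
r_l(t_l')\le\frac{a_l}{(1-\kappa')\chi\sqrt{t_l}},\qquad
r_l(t_l)\ge\sum_{i=0}^{\sqrt{t_l}}\Big(\frac{t_l}{a_l+\sqrt{t_l}}\Big)^i\ge(1-o(1))\frac{a_l}{\chi\sqrt{t_l}}.
\]
By independence and \eqref{eq:prior},
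\begin{equation}\label{eq:posterior}
\Pr\{\omega_l=0\mid J=l\}=\frac{r_l(t_l)}{r_l(t_l)+r_l(t_l')}\ge\frac{1-\kappa'}{2-\kappa'}-o(1).
\end{equation}

\emph{The interval cannot cover both rates.} Fix a sample in $G$. By Lemma \ref{lem:star},
\[
\ln\ln E\le t_J\le s\le(1+o(1))t_J,
\]
so \eqref{eq:short} applies. Fix also $\omega_l$ for $l\ne J$. By the same lemma, changing $\omega_J$ from $0$ to $1$ increases $RV$ by at least
\[
\theta_J\big(t_J-\Pi_J/T^2\big)\ge\theta_J(t_J-1)\ge(1-o(1))\,\kappa'\sqrt{2s\ln\ln\ln E}.
\]
For large $E$ this exceeds $R|I|$, so $I$ misses at least one of the two values of $V$. Given the sample and the other $\omega_l$, the odds of $\omega_J=1$ against $\omega_J=0$ are $(1+\theta_J)^{\Pi_J-a_J}\ge1$, by \eqref{eq:prior}. The conditional probability of a miss is therefore at least that of $\omega_J=0$. Integrating and using \eqref{eq:posterior},
\[
\Pr\{G,\ V\notin I\}\ge\Pr\{G,\ \omega_J=0\}\ge\frac{1-\kappa'}{2-\kappa'}-o(1).
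\]
Some fixed $\omega$ attains at least this average. The error terms depend only on $\kappa$, $\kappa'$ and $E$, so letting $\kappa'$ decrease to $\kappa$ slowly with $E$ completes the proof.
\end{proof}

\end{document}
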